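# Finite-Sample Model Predictive Path Integral Control as Preconditioned Gradient Descent: A Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With infinitely many rollouts, Model Predictive Path Integral (MPPI) control is preconditioned gradient descent on a free energy. This paper determines how much of that structure survives with $N$ independent rollouts per iteration. Let $\kappa$ bound a normalized eighth moment of the importance weights, so that $N/\kappa$ is an effective sample size. For sampling families with subexponential scores, and $N/\kappa$ above an absolute constant, the expected update is a preconditioned gradient step on an explicit corrected free energy. The remainder has order $(\kappa/N)^3$, up to a factor logarithmic in $\kappa$, whereas the usual bias bound has order $\kappa/N$. For fixed-covariance Gaussian sampling in dimension at least two, no objective or preconditioner improves the cubic order in the worst case. For this family we also locate a computational threshold for finding a point where the expected update is smaller than a small tolerance $\varepsilon$ and the free energy has not risen appreciably. If $N\gtrsim\kappa\varepsilon^{-1/3}(1+\log\kappa)^{1/6}$, MPPI with a small step size finds one with polynomially many rollouts. If $2\le N\lesssim\kappa\varepsilon^{-1/3}$ and $\kappa\ge18$, every algorithm needs, in the worst case, a number of rollouts exponential in the dimension.

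## I. Introduction

Model Predictive Path Integral (MPPI) control [2] improves a control sequence by simulating random perturbations of it and averaging them with exponential weights. Fazlyab, Sharifi and Wang [1] showed that the infinite-sample update is a preconditioned gradient step on a free energy, and deduced descent and stationarity guarantees. The implemented update normalizes the weights within a finite batch and is therefore biased. They left its non-asymptotic analysis open.

The size of the bias does not tell us what the implemented method does. If the bias is itself a gradient, MPPI still optimizes, with a slightly different objective. If the bias has a rotational part, the iterates may keep circulating however small the step size is. We therefore ask whether sampled MPPI descends any objective, which one, and how many rollouts per iteration this requires.

### A. Contributions

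Let $\kappa/N$ be the inverse effective sample size defined in Section II.

*First*, for parametric families with subexponential scores and small $\kappa/N$, the first two orders of the bias only change the objective and rescale the step (Theorem 1). The leading change is a penalty on low effective sample size. For fixed-covariance Gaussians and small steps, this gives descent and stationarity guarantees for the sampled iteration (Theorem 2). The cost need only be continuous and the feasible set compact with positive volume.

*Second*, the gradient structure ends at third order. For Gaussian sampling and every $N\ge2$, a suitable Lipschitz cost on a ball makes the expected update approximate a rescaled copy of any prescribed Lipschitz vector field (Theorem 3). Its speed is proportional to $\min\{1,\kappa/N\}^3$. In particular, classical unit-step MPPI can follow a periodic orbit for any prescribed number of turns.

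*Third*, the cubic order is a computational threshold (Theorem 4 and Corollary 1). Finding an $\varepsilon$-rest point of the expected Gaussian update changes from exponentially hard to polynomial at $N\approx\kappa\varepsilon^{-1/3}$. The two bounds on $N$ match up to a constant and a factor $(1+\log\kappa)^{1/6}$. An analysis that treats the whole bias as an error needs $N$ of order $\kappa/\varepsilon$.

### B. Related Work

*Optimization Perspective.* The exact update has been interpreted as mirror descent [3], preconditioned gradient descent [1], and expectation–maximization [4]. In [1] and [4], sampling enters as an additive error in the descent inequality. We start from the free energy of [1] and identify the part of this error that obstructs descent.

*Theoretical Analysis of MPPI.* Contraction for quadratic costs is proved in [5]. Fiedler and Borghi [6] prove semi-global finite-sample convergence at low temperature when the global minimizer is unique. Finite-sample closed-loop guarantees appear in [7], [8]. These finite-sample results bound the distance between the sampled and exact updates at the rate $N^{-1/2}$. They address optimality or stability, and do not decide whether the sampled update has an objective of its own.

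*Probabilistic Inference Perspective.* The $O(1/N)$ bias of self-normalized importance sampling is classical [9]. Its effect on stochastic gradient methods is studied in [10], [11]. Moment expansions of importance-weighted bounds appear in [12], [13], and our expansion is of the same kind. Those bounds are objectives by construction, and their unbiased score-function gradients use weights different from those of MPPI [14]. The idea of absorbing an algorithmic error into a modified objective comes from backward error analysis [15].

*Complexity Perspective.* Exponential query bounds for Brouwer fixed points are due to Hirsch, Papadimitriou and Vavasis [16] and, at constant Euclidean accuracy, to Rubinstein [17]. We use their hidden-path idea, with random directions as in [18]. The new step is to realize such a field as an MPPI update at the largest possible order of speed. It uses the form $y_2\,dy_1-y_1\,dy_2$ of Brockett's integrator [19] and waves with separated frequencies, in the spirit of Nash [20].

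### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, and $\mathbb B(r)$ for the closed ball of radius $r$ about the origin. Also, $t_+=\max\{t,0\}$ and $\operatorname{clip}(t)=\min\{t_+,1\}$. Constants in $O(\cdot)$ and $\lesssim$ are absolute unless stated otherwise. The small constant $c>0$ may differ between statements.

## II. Variational Formulation

### A. Trajectory Optimization and Free Energy

Consider $\min_{u\in C}f_0(u)$, where $u\in\mathbb R^m$ is the stacked control sequence, $C$ is compact with positive volume, and $f_0$ is continuous. For a temperature $\tau>0$ and sampling densities $\pi_\theta$, define
$$
w(u)=e^{-f_0(u)/\tau}\mathbf 1_C(u),\qquad Z(\theta)=\mathbb E_{\pi_\theta}[w],\qquad F(\theta)=-\tau\log Z(\theta).
$$
As shown in [1], $F(\theta)$ is the minimum of $\mathbb E_\rho[f_0]+\tau\,\mathrm{KL}(\rho\|\pi_\theta)$ over distributions supported on $C$. The minimizer is $\rho_\theta=W\pi_\theta$, where $W=w/Z(\theta)$. A *rollout* is one evaluation of $w$.

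### B. The Sampled Update

Given $P\succ0$ and $\eta>0$, the sampled method of [1] draws $u^{(1)},\dots,u^{(N)}$ independently from $\pi_{\theta_k}$ and sets
$$
\theta_{k+1}=\theta_k+\eta\tau P\hat d,\qquad 
\hat d=\sum_{j=1}^N\bar w_j\nabla_\theta\log\pi_{\theta_k}(u^{(j)}),\qquad 
\bar w_j=\frac{w(u^{(j)})}{\sum_iw(u^{(i)})}. \tag{1}
$$
We put $\hat d=0$ if no sample is feasible. The *drift* is $d_N(\theta)=\mathbb E[\hat d\mid\theta_k=\theta]$. The exact iteration uses $d_\infty=-\nabla F/\tau$ instead.

Define
$$
r_k(\theta)=\mathbb E_{\pi_\theta}[W^k],\qquad \kappa(\theta)=r_8(\theta)^{1/7}.
$$
Since $\kappa(\theta)$ is the $L^7(\rho_\theta)$ norm of $W$, we have $1\le r_k\le\kappa(\theta)^{k-1}$ for $1\le k\le8$, and $\kappa(\theta)\le\sup W$. The usual effective sample size is $N/r_2$, and $N/\kappa(\theta)$ is a higher-moment version of it.

## III. Optimization over a Parametric Sampling Family

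**Assumption 1.** The density $\pi_\theta$ is positive and differentiable in $\theta$, and $\int w^k\pi_\theta$ can be differentiated under the integral for $k=1,2,3$. There are $\sigma>0$ and $\gamma\in[\frac12,1]$ such that, for all unit vectors $v$ and all $t\ge0$,
$$
\Pr_{u\sim\pi_\theta}\big(|v^\top P^{1/2}\nabla_\theta\log\pi_\theta(u)|>\sigma t^\gamma\big)\le2e^{-t}.
$$

At any given parameter, this holds with $\gamma=\frac12$ for Gaussians with fixed covariance. It holds with $\gamma=1$ when the covariance is also a parameter.

Define the *corrected free energy*
$$
F_N=F+\tau\left(\frac{r_2-1}{N}+\frac{2r_2^2-r_2-r_3}{N^2}\right). \tag{2}
$$

**Theorem 1 (Gradient Representation).** There is an absolute constant $c>0$ with the following property. Suppose that Assumption 1 holds at $\theta$, that $\kappa\ge\kappa(\theta)$, and that $\delta:=\kappa/N\le c$. Put $\ell=1+\log\kappa$. Then
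$$
d_N(\theta)=-\frac{a(\theta)}{\tau}\nabla F_N(\theta)+\mathcal E(\theta),\qquad 
\|\mathcal E(\theta)\|_P\lesssim\sigma\ell^\gamma\delta^3, \tag{3}
$$
where $a=1-r_2/N+O(\delta^2)\in[\frac12,2]$ is a scalar. Moreover, for every unit vector $v$,
$$
\mathbb E\big[(v^\top P^{1/2}(\hat d-d_\infty))^2\big]\lesssim\sigma^2\ell^{2\gamma}\delta. \tag{4}
$$

*Proof.* See Appendix A.

Up to a cubic remainder, the mean of (1) is thus a gradient step on $F_N$ with preconditioner $aP$. Since $r_2-1=\chi^2(\rho_\theta\|\pi_\theta)$, a finite batch favors sampling distributions under which the weights are even.

## IV. Optimization over the Gaussian Family with Fixed Covariance

Let $\pi_\mu=\mathcal N(\mu,\Sigma)$ and $P=\Sigma/\tau$. After replacing $u$ by $\Sigma^{-1/2}u$ and $f_0$ by $f_0/\tau$, we assume from now on that $\Sigma=I$ and $\tau=1$. The update becomes
$$
\mu_{k+1}=\mu_k+\eta\hat d,\qquad \hat d=\sum_j\bar w_j(u^{(j)}-\mu_k), \tag{5}
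$$
which is classical MPPI when $\eta=1$. Put
$$
\Delta=F(\mu_0)-\min_Cf_0,\qquad \mathcal S=\{\mu:F(\mu)\le F(\mu_0)+1\}.
$$

**Assumption 2.** We have $\kappa(\mu)\le\kappa$ for all $\mu\in\mathcal S$.

This always holds with $\kappa=e^{\Delta+1}$, because $W\le e^{F(\mu)-\min f_0}$. A much smaller value may be valid.

We call $\mu$ an *$\varepsilon$-rest point* if
$$
\|d_N(\mu)\|\le\varepsilon\quad\text{and}\quad F(\mu)\le F(\mu_0)+\tfrac12 .
$$
The first condition is the stopping test of [1], applied to the mean of the update that is actually computed. The second excludes points far from $C$, where the drift is small only because all rollouts are infeasible.

### A. Convergence Analysis

Let $\bar F=F(\mu_0)+\frac13$ and $U=\{\mu\in\mathcal S:F_N(\mu)<\bar F\}$. Define $\Phi=F_N$ on $U$ and $\Phi=\bar F$ elsewhere.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Under Assumption 2, put $\delta=\kappa/N$ and $\ell=1+\log\kappa$, and suppose that
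$$
\delta\le c,\qquad \delta^3\sqrt\ell\le c\varepsilon,\qquad 0<\eta\le c\min\Big\{\frac1\ell,\frac{\varepsilon^2}{m\delta\ell^2}\Big\}. \tag{6}
$$
Then the sampled iteration (5) has the following properties.

1. **Descent:** if $\mu_k\in U$ and $\|d_N(\mu_k)\|>\varepsilon$, then
$$
\mathbb E[\Phi(\mu_{k+1})\mid\mu_k]\le\Phi(\mu_k)-\tfrac\eta8\|d_N(\mu_k)\|^2 .
$$
2. **Stationarity:** let $K=\lceil160(\Delta+1)/(\eta\varepsilon^2)\rceil$. With probability at least $9/10$, there is $k<K$ such that $\mu_0,\dots,\mu_k\in U$ and $\mu_k$ is an $\varepsilon$-rest point.

*Proof.* On $\mathcal S$ we have $|F_N-F|\le\delta+2\delta^2\le\frac1{12}$. Appendix A also gives
$$
\|\nabla F_N\|\lesssim\sqrt\ell,\qquad\|\nabla^2F_N\|\lesssim\ell\qquad\text{on }\mathcal S. \tag{7}
$$
It follows that $U$ is open, that $F\le F(\mu_0)+\frac5{12}$ on its closure, and that $F_N=\bar F$ on its boundary. Hence $\Phi$ is $O(\sqrt\ell)$-Lipschitz. Also $\bar F-\Phi(\mu_0)\ge\frac14$. Since $F\ge\min f_0$, we have $\Phi(\mu_0)-\inf\Phi\le\Delta+1$.

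For $\mu\in U$ and every $x$,
$$
\Phi(\mu+x)\le\Phi(\mu)+\nabla F_N(\mu)^\top x+L_N\|x\|^2,\qquad L_N=O(\ell). \tag{8}
$$
If the segment from $\mu$ to $\mu+x$ stays in $U$, this is Taylor's bound. Otherwise, the quadratic bound is at least $\bar F$ at the first exit point. It is convex along the segment and starts below $\bar F$, so it remains at least $\bar F\ge\Phi$ afterwards.

Suppose $\mu_k\in U$ and $\|d_N(\mu_k)\|>\varepsilon$. For small $c$, Theorem 1 gives $\|\mathcal E\|\le\varepsilon/2$, and therefore
$$
\nabla F_N^\top d_N=-(d_N-\mathcal E)^\top d_N/a\le-\tfrac14\|d_N\|^2 .
$$
By (4), $\mathbb E\|\hat d\|^2\le\|d_N\|^2+O(m\delta\ell)$. Thus (6) implies $\ell\eta^2\mathbb E\|\hat d\|^2\lesssim c\eta\|d_N\|^2$. Write $y=\Phi(\mu_{k+1})-\Phi(\mu_k)$. Using (8) for $y$ and the Lipschitz bound for $y^2$, we obtain, for small $c$,
$$
\mathbb E[y+80y^2\mid\mu_k]\le-\tfrac\eta8\|d_N(\mu_k)\|^2. \tag{9}
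$$
This proves descent.

Let $k_*$ be the first index with $\mu_k\notin U$ or $\|d_N(\mu_k)\|\le\varepsilon$. Summing (9) gives $\mathbb Ek_*\le8(\Delta+1)/(\eta\varepsilon^2)$, so $\Pr(k_*\ge K)\le\frac1{20}$.

To bound the exit probability, put $H_k=\frac1{80}+\bar F-\Phi(\mu_k)\ge\frac1{80}$. Then
$$
\frac1{H_{k+1}}=\frac1{H_k}+\frac y{H_k^2}+\frac{y^2}{H_k^2H_{k+1}}\le\frac1{H_k}+\frac{y+80y^2}{H_k^2}.
$$
By (9), $1/H_{\min\{k,k_*\}}$ is a nonnegative supermartingale. It starts at a value at most $4$ and equals $80$ upon exit from $U$. Hence $\Pr(\mu_{k_*}\notin U)\le\frac1{20}$. ∎

### B. Loss of the Gradient Structure

Consider vector fields on $\mathbb B(2)$ given by a finite sum
$$
V(x)=-x+\sum_iG_i(x)v_i, \tag{10}
$$
where $\|v_i\|=1$ and each $G_i:\mathbb B(2)\to[0,2]$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. We say that $V$ has *width $J$* if the indices split into $J$ classes such that, at each point, at most one $G_i$ in each class is nonzero.

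**Theorem 3 (Realization).** For every $J\ge1$ and $\varepsilon_0\in(0,1)$ there is $c=c(J,\varepsilon_0)>0$ with the following property. Let $N\ge2$ and $\delta\in[2/N,1]$. There is $s\in[c\delta^3,\delta^3]$ such that, for every field $V$ of width $J$ and every $R\ge\Lambda mN^8/c$, some Lipschitz cost $f_0\ge-\log3$ on $C=\mathbb B(2R)$ satisfies:

1. **Interior:** $\|d_N(Rx)-sV(x)\|\le\varepsilon_0s$ for $\|x\|\le\frac32$.
2. **Boundary:** $n^\top d_N(Rx)\le s\,(n^\top V(x)+\varepsilon_0)$ for $\frac32\le\|x\|\le2$, where $n=x/\|x\|$.
3. **Free energy:** $|N\delta Z(\mu)-\pi_\mu(C)|\le0.01$ for all $\mu\in\mathbb R^m$.
4. **Locality:** $f_0(Rx)$ depends on $V$ only through the nonzero values $G_i(x)$, their vectors $v_i$, and their classes.

*Proof.* See Appendix B.

If $\|\mu_0\|\le\frac32R$, then $\pi_{\mu_0}(C)\ge1-4m/R^2\ge0.99$. Thus $N\delta Z(\mu_0)\ge0.98$, and
$$
e^{\Delta+1}\le3e/Z(\mu_0)\le9N\delta. \tag{11}
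$$
Given $\kappa\ge18$, the choice
$$
\delta=\min\{1,\kappa/(9N)\} \tag{12}
$$
is admissible. It yields a problem that satisfies Assumption 2 with $\Delta\le\log\kappa$.

The constant in Theorem 3 does not depend on the dimension. We can therefore hide an exponentially long path in the drift.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $m\ge1/c$, $N\ge2$, $\kappa\ge18$, and
$$
\varepsilon\le c\min\{1,\kappa/N\}^3 .
$$
For every randomized algorithm using at most $e^{cm}$ rollouts, there is a problem on which it returns an $\varepsilon$-rest point with probability at most $e^{-cm}$. The problem has a Lipschitz cost on a ball of radius $O(mN^8)$, starts at $\mu_0=0$, and satisfies Assumption 2 with $\Delta\le\log\kappa$.

*Proof.* See Appendix C.

The bound covers every choice of step sizes, momentum, averaging and restarts. In contrast, $\nabla^2F=I-\operatorname{Cov}_{\rho_\mu}(u)\preceq I$ by [1]. On the same problems, exact unit-step MPPI therefore reaches $\|d_\infty\|\le\varepsilon$ within $\lceil2\varepsilon^{-2}\log\kappa\rceil$ iterations.

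### C. Implication for the Batch Size

**Corollary 1.** There is an absolute constant $c>0$ such that the following holds for $\varepsilon\le c$, $\kappa\ge18$ and $m\ge1/c$. Consider the task of returning an $\varepsilon$-rest point with probability at least $4/5$ under Assumption 2.

1. If $N\ge c^{-1}\kappa\,\varepsilon^{-1/3}(1+\log\kappa)^{1/6}$, then a number of rollouts polynomial in $m$, $N$, $\Delta$ and $1/\varepsilon$ suffices.
2. If $2\le N\le c\,\kappa\,\varepsilon^{-1/3}$, then $e^{cm}$ rollouts are necessary in the worst case, even when $\Delta\le\log\kappa$.

*Proof.* Part 2 follows from Theorem 4. For part 1, apply Theorem 2 with tolerance $\varepsilon/3$ and the largest admissible step. At each of the first $K$ iterates, average $O(Km\ell/\varepsilon^2)$ fresh copies of $\hat d$. Stop when this average has norm at most $2\varepsilon/3$.

By (4), Chebyshev's inequality and a union bound, all averages computed in $U$ are within $\varepsilon/3$ of the drift with probability at least $9/10$. On this event and that of Theorem 2, the procedure stops at a point of $U$ with $\|d_N\|\le\varepsilon$. ∎

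**Remark 1.** Under (6), an $\varepsilon$-rest point satisfies $\|\nabla F_N\|\le3\varepsilon$. For the uncorrected free energy, the guarantee is only $\|\nabla F\|\lesssim\varepsilon+\delta\sqrt\ell$. Theorem 4 concerns the rest points of the $N$-sample update. It does not say that stationary points of $F$ are hard to find with larger batches.

## V. Analytical Examples

### A. Prescribed Trajectories

**Corollary 2.** Let $V$ be Lipschitz on $\mathbb B(1)$ with $\|V\|\le1$, and let $x:[0,t_1]\to\mathbb B(1)$ solve $\dot x=V(x)$. For every $N\ge2$ and $\varepsilon'>0$, there are $R,s>0$ and a Lipschitz cost on $\mathbb B(2R)$ such that unit-step MPPI started at $Rx(0)$ satisfies
$$
\Pr\Big(\max_{k\le t_1R/s}\|\mu_k/R-x(sk/R)\|\le\varepsilon'\Big)\ge1-\varepsilon' .
$$

*Proof.* Extend $g(x)=V(x)+x$ to $\mathbb B(2)$ by composing it with the projection onto $\mathbb B(1)$. The signed coordinate vectors, with coefficients $(\pm g_j)_+$, represent $g(x)-x$ in the form (10) with width $m$. Apply Theorem 3.

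While it stays in $\mathbb B(\frac32)$, the sequence $\mu_k/R$ is an Euler scheme with step $s/R$, field error at most $\varepsilon_0$, and a martingale error. Since $\mathbb E\|\hat d\|^2\le Nm$, this martingale has second moment at most $t_1Nm/(sR)$. Choose $\varepsilon_0$ small and then $R$ large. Doob's inequality and the discrete Grönwall inequality give the claim. ∎

### B. A Limit Cycle

**Corollary 3.** There is an absolute constant $c>0$ such that, for all $m\ge2$, $N\ge2$ and $\kappa\ge18$, some problem has the following property. For every differentiable function $\Psi$ and every matrix field $P(\mu)\succeq0$, there is a point with $\kappa(\mu)\le\kappa$ and
$$
\|d_N(\mu)+P(\mu)\nabla\Psi(\mu)\|\ge c\min\{1,\kappa/N\}^3 .
$$

*Proof.* Put $x'=(x_1,x_2,0,\dots,0)$ and $x''=(-x_2,x_1,0,\dots,0)$. The field
$$
V(x)=-x+(x'+x'')/\max\{\|x'\|,\tfrac12\}
$$
has width $2$. Let $\mathcal T$ be the set of points within distance $\frac14$ of the unit circle in the first two coordinates. On $\mathcal T$ we have $\|V\|\ge1$. On its boundary, the inward normal component of $V$ is $\frac14$.

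Apply Theorem 3 with $\varepsilon_0=\frac18$ and (12). By (11), $\kappa(\mu)\le\kappa$ on $R\mathcal T$. Let $\mu$ minimize $\Psi$ over $R\mathcal T$. If $\nabla\Psi(\mu)=0$, the residual is at least $7s/8$. Otherwise, $\mu$ is a boundary point and $\nabla\Psi(\mu)$ is a positive multiple of the inward normal $n$. Then $n^\top(d_N+P\nabla\Psi)\ge s/8$. ∎

The exponent in (3) is therefore optimal, even if the objective and a state-dependent preconditioner are chosen with full knowledge of the problem.

## VI. Conclusion

When the effective sample size is large, sampled MPPI is in the mean preconditioned gradient descent on the corrected free energy (2), with a cubic remainder. For Gaussian sampling this order is optimal. It fixes, up to a factor logarithmic in $\kappa$, the batch size at which rest points become tractable.

The convergence guarantee uses small steps and independent samples. The lower bounds are worst-case statements, with small constants and rapidly oscillating costs. The size of the rotational term in specific control tasks, and its effect in a receding-horizon loop, remain open.

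## Appendix

### A. Proof of Theorem 1 and of (7)

Fix a unit vector $v$. Let $\partial$ be the derivative in the direction $P^{1/2}v/\sigma$, and put $\zeta=\partial\log\pi_\theta(u)$ and $g=\mathbb E_\rho\zeta=\partial\log Z$. In this subsection, $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Moments.** By Cauchy–Schwarz, $\Pr_\rho(|\zeta|>t^\gamma)\le(2\kappa e^{-t})^{1/2}$. Hence the $L^q(\rho)$ norm of $\zeta$ is $O(\ell^\gamma)$ for each fixed $q$. Hölder's inequality gives
$$
\mathbb E_\rho[W^k|\zeta|^n]\lesssim\kappa^k\ell^{\gamma n}\qquad(0\le k\le6,\ 0\le n\le4). \tag{13}
$$
Differentiating $r_k=\mathbb E_\pi[w^k]/Z^k$ for $k=2,3$ gives
$$
\partial r_k=\mathbb E_\rho[W^{k-1}\zeta]-kr_kg=O(\kappa^{k-1}\ell^\gamma). \tag{14}
$$

For a batch of samples, set
$$
Y=\frac1N\sum_j(W_j-1),\qquad A=\frac1N\sum_jW_j\zeta_j,\qquad D=\sum_j\bar w_j\zeta_j .
$$
Then $(1+Y)D=A$, also when all weights vanish.

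Rosenthal's inequality [21] states that, for independent centered copies $X_j$ of $X$ and fixed $q\ge2$,
$$
\mathbb E\Big|\sum_{j=1}^NX_j\Big|^q\lesssim(N\,\mathbb EX^2)^{q/2}+N\,\mathbb E|X|^q .
$$
Together with $r_8\le\kappa^7$ and (13), it gives $\|Y\|_8\lesssim\delta^{1/2}$ and $\|A-g\|_4\lesssim\delta^{1/2}\ell^\gamma$.

If $Y\ge-\frac12$, then $|D|\le2|A|$. The complementary event has probability $O(\delta^4)$, and always $|D|\le\max_j|\zeta_j|$. This maximum has $L^8$ norm $O((1+\log N)^\gamma)$. Since $\log N=\log\kappa+\log(1/\delta)$,
$$
\|D\|_4\lesssim\ell^\gamma+\delta^{1/2}(1+\log N)^\gamma\lesssim\ell^\gamma .
$$
The identity $D-g=(A-g)-YD$ now proves (4).

**Expansion.** We have
$$
D=A\sum_{k=0}^5(-Y)^k+Y^6D,\qquad \mathbb E|Y^6D|\le\|Y\|_8^6\|D\|_4\lesssim\delta^3\ell^\gamma .
$$
Let $x=(W_1-1)/N$, $Y'=Y-x$ and $S_k=\mathbb E(Y')^k$. Independence gives
$$
S_1=0,\quad S_2=\frac{(N-1)(r_2-1)}{N^2},\quad |S_3|+S_4\lesssim\delta^2,\quad |S_5|\lesssim\delta^3 .
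$$
By symmetry, $\mathbb E[AY^k]=\mathbb E[W_1\zeta_1(x+Y')^k]$. By (13), $\mathbb E_\rho|\zeta x^i|\lesssim\delta^i\ell^\gamma$ for $i\le5$. Expanding the powers, we find
$$
\mathbb ED=\mathbb E_\rho\big[\zeta\{1+S_2-S_3+S_4-(1+3S_2)x+x^2\}\big]+O(\delta^3\ell^\gamma).
$$
By (14),
$$
\mathbb E_\rho[\zeta x]=\frac{\partial r_2+(2r_2-1)g}{N},\qquad
\mathbb E_\rho[\zeta x^2]=\frac{\partial r_3-2\partial r_2+(3r_3-4r_2+1)g}{N^2}.
$$
The total coefficient of $g$ does not depend on $v$. It is
$$
a=1+S_2-S_3+S_4-\frac{(1+3S_2)(2r_2-1)}N+\frac{3r_3-4r_2+1}{N^2}=1-\frac{r_2}N+O(\delta^2).
$$
Therefore
$$
\mathbb ED=ag-\frac{\partial r_2}N-\frac{(3r_2-1)\partial r_2-\partial r_3}{N^2}+O(\delta^3\ell^\gamma). \tag{15}
$$
On the other hand, (2) gives
$$
-\frac a\tau\partial F_N=ag-a\left(\frac{\partial r_2}N+\frac{(4r_2-1)\partial r_2-\partial r_3}{N^2}\right).
$$
Substituting $a=1-r_2/N+O(\delta^2)$ in the second term produces the right side of (15). Taking the supremum over $v$ proves (3).

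**The bounds (7).** In the normalized Gaussian case, let $\partial$ be the derivative along a unit vector $v$, so that $\zeta=v^\top(u-\mu)$. For $k=1,2,3$, (13) gives
$$
Z^{-k}\partial^2\mathbb E_\pi[w^k]=\mathbb E_\rho[W^{k-1}(\zeta^2-1)]=O(\kappa^{k-1}\ell).
$$
The quotient rule yields $|\partial^2F|\lesssim\ell$ and $|\partial^2r_k|\lesssim\kappa^{k-1}\ell$. Inserting these bounds, (14) and $|g|\lesssim\sqrt\ell$ into (2) proves (7). ∎

### B. Proof of Theorem 3

We first build the drift from randomized weights and then replace the randomness by a fine oscillation of the cost. Put $T=1/\delta\in[1,N/2]$ and $\xi=u-\mu$. Let $\partial$ be the derivative in $\mu$ along a unit vector $v$. Constants are absolute in Steps 1–4. They may depend on $J$ and $\varepsilon_0$ in Steps 5–6.

**Step 1: Randomized weights.** Take a set $C'$ and functions $\beta_1,\beta_2,\beta_3\ge0$ with sum at most $2$. Label the samples independently as follows. A sample outside $C'$ is labeled *out*. A sample $u\in C'$ gets label $j\in\{1,2,3\}$ with probability $\beta_j(u)/(N\delta)$, and label $0$ otherwise.

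If some label is positive, the step averages the perturbations with the positive labels as weights. Otherwise, it is the plain average of the perturbations labeled $0$, or zero if there are none. Denote its mean by $d[\beta,C'](\mu)$.

With $\bar\beta_j=\mathbb E_{\pi_\mu}[\beta_j\mathbf 1_{C'}]$, define the cubic polynomial
$$
\psi(t)=\sum_{j=1}^3\bar\beta_j\frac{1-(1-\delta t)^j}{\delta}
=(\bar\beta_1+2\bar\beta_2+3\bar\beta_3)t-\delta(\bar\beta_2+3\bar\beta_3)t^2+\delta^2\bar\beta_3t^3. \tag{16}
$$
Let $X$ be a label, with *out* counted as zero. For $r=1-\delta t$ we have $\mathbb Er^X=1-\psi(t)/N$ and $N\mathbb E[Xr^{X-1}]=\psi'(t)/\delta$. Let $p_{\rm out}$ and $p_0=1-p_{\rm out}-\psi(T)/N$ be the probabilities of the labels *out* and $0$.

Apply $1/n=\int_0^1r^{n-1}dr$ to the normalizing sum in each of the two averages. With the Gaussian identity $\mathbb E[v^\top\xi\,f(\mu+\xi)]=\partial\,\mathbb Ef(\mu+\xi)$, this gives
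$$
v^\top d[\beta,C']=\int_0^T(\partial\psi)'\Big(1-\frac\psi N\Big)^{N-1}dt+\Gamma\,\partial p_0, \tag{17}
$$
where
$$
\Gamma=N\int_0^1(p_{\rm out}+p_0r)^{N-1}dr=\sum_{i=0}^{N-1}p_{\rm out}^i\Big(1-\frac{\psi(T)}N\Big)^{N-1-i}.
$$
For $C'=\mathbb R^m$, the right side of (17) is $\omega_\psi(\partial\psi)$, where
$$
\omega_\psi(h)=\int_0^Th'\Big(1-\frac\psi N\Big)^{N-1}dt-\frac{h(T)}N\Big(1-\frac{\psi(T)}N\Big)^{N-1}.
$$

**Step 2: A rotational term.** Give $\operatorname{span}\{t,t^2,t^3\}$ the Euclidean norm of the coefficients. Consider the convex set of polynomials (16) with $\bar\beta_j\ge0$, $\bar\beta_1\ge\frac14$ and $\sum_j\bar\beta_j\le2$. They satisfy $t/4\le\psi(t)\le\min\{6t,N\}$ on $[0,T]$. Since $T\le N/2$,
$$
0\le(1-\psi(t)/N)^{N-i}\le2e^{-t/4}\qquad(0\le i\le\min\{3,N\}). \tag{18}
$$
Both terms of $\omega_\psi$, and their first two derivatives in $\psi$, are therefore bounded on this set by absolute constants.

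Put $q(t)=(1-t/N)^{N-1}$. Taylor expansion at $\psi=t$ and integration by parts give
$$
\omega_\psi(h)=\omega_*(h)+B(\psi-t,h)+O(\|\psi-t\|^2\|h\|), \tag{19}
$$
with
$$
\omega_*(h)=\int_0^Th\,(-q')\,dt+\Big(1-\frac1N\Big)h(T)q(T),\qquad
B(k,h)=\int_0^Tkh'q'\,dt-\frac{k(T)h(T)q'(T)}N .
$$
The functional $\omega_*$ is integration against a positive measure, and $-q'\ge(1-1/N)^{N-1}\ge1/e$ on $[0,1]$. Its moments $M_i=\omega_*(t^i)$ thus satisfy $M_1\ge1/(2e)$, $M_i=O(1)$ and $M_2^2\le M_1M_3$.

Set $b_1=M_2/M_1$, $b_2=M_3/M_1$, $h_1=t^2-b_1t$ and $h_2=t^3-b_2t$. Then $\omega_*(h_1)=\omega_*(h_2)=0$, and
$$
h_2'h_1-h_1'h_2=t^2\big((t-b_1)^2+b_2-b_1^2\big)\ge t^2(t-b_1)^2 .
$$
Writing $B_{ij}=B(h_i,h_j)$, we obtain, uniformly in $N$ and $\delta$,
$$
\Omega:=B_{21}-B_{12}\ge\frac1e\min_b\int_0^1t^2(t-b)^2dt=\frac1{80e}. \tag{20}
$$

**Step 3: Plane waves.** Let $\lambda\in(0,\frac12]$ and $\alpha>0$ be small. Given $A_j\in[0,\sqrt2]$, vectors $\|k_j\|\le2$ and phases $\phi_j$, define
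$$
z_j(u)=A_j\lambda^j\exp\big(\mathrm i(\lambda^{2J-2j}k_j^\top u+\phi_j)\big),\qquad z=\sum_{j=0}^Jz_j,\qquad z_*=25-200\,\mathrm i .
$$
Define the real trigonometric polynomials
$$
y_1=\alpha\delta\operatorname{Im}(z+z_*),\qquad y_2=\alpha\delta^2\operatorname{Re}(z+z_*),\qquad \Xi=\operatorname{Im}\Big(\bar z_*z+\sum_{j<l}\bar z_jz_l\Big),
$$
$$
y_0=-\frac12\sum_{i,j=1}^2B_{ij}y_iy_j-\frac\Omega2\alpha^2\delta^3\,\Xi .
$$
For a trigonometric polynomial $f$, form $f^\sharp$ by multiplying each coefficient of frequency $k$ by $e^{\|k\|^2/2}$. Then $\mathbb Ef^\sharp(\mu+\xi)=f(\mu)$. Set
$$
\beta_3=\frac{y_2^\sharp}{\delta^2},\qquad \beta_2=-\frac{y_1^\sharp}\delta-3\beta_3,\qquad 
\beta_1=1+\frac{y_0^\sharp}{M_1}-b_1y_1^\sharp-b_2y_2^\sharp-2\beta_2-3\beta_3. \tag{21}
$$
All frequencies have norm at most $4$, and $|z^\sharp|\le2\sqrt2e^2<21$. Hence $4\alpha\le\beta_3\le46\alpha$, $\beta_2\ge(179-138)\alpha>0$, and $\beta=(1,0,0)+O(\alpha)$. These functions are admissible in Step 1 for small $\alpha$.

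For $C'=\mathbb R^m$, (16) becomes $\psi=t+y_0t/M_1+y_1h_1+y_2h_2$, with the $y_i$ evaluated at $\mu$. The functions $y_1,y_2$ and their gradients are $O(\alpha\delta)$, while $y_0$ and its gradient are $O(\alpha^2\delta^2)$. By (19),
$$
\begin{aligned}
\omega_\psi(\partial\psi)&=\partial y_0+\sum_{i,j=1}^2B_{ij}y_i\partial y_j+O(\alpha^3\delta^3)\\
&=\frac\Omega2\big(y_2\partial y_1-y_1\partial y_2-\alpha^2\delta^3\partial\Xi\big)+O(\alpha^3\delta^3)\\
&=\frac\Omega2\alpha^2\delta^3\Big(\sum_j\operatorname{Im}(\bar z_j\partial z_j)+2\sum_{j<l}\operatorname{Im}(\bar z_l\partial z_j)\Big)+O(\alpha^3\delta^3).
\end{aligned}
$$
The diagonal terms equal $\lambda^{2J}A_j^2v^\top k_j$. Each cross term is $O(\lambda^{2J+l-j})$. With $s=\frac12\Omega\alpha^2\lambda^{2J}\delta^3$, we conclude that, at every $\mu$,
$$
d[\beta,\mathbb R^m]=s\Big(\sum_{j=0}^JA_j^2k_j+O(J\lambda)+O(\alpha\lambda^{-2J})\Big). \tag{22}
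$$
Choose $\lambda$ and then $\alpha$, depending only on $J$ and $\varepsilon_0$, so that these two errors and $J\lambda^2$ sum to at most $\varepsilon_0/2$. We also take $\alpha$ below the absolute constants required in the other steps. By (20), $s\in[c\delta^3,\delta^3]$.

**Step 4: A boundary pushes inward.** Keep this $\beta$, and let $C'=\{u:n^\top u\le2R\}$, where $\|n\|=1$ and $\varrho=2R-n^\top\mu\ge0$. Take $v=n$, and mark the quantities for this half-space with tildes. Put $\zeta=n^\top\xi$ and $\varphi=\mathbb E[\zeta\mathbf 1_{\zeta>\varrho}]$.

We have $\tilde p_{\rm out}\le\min\{\frac12,2\varphi\}$, so $\tilde\psi$ belongs to the convex set of Step 2. Furthermore,
$$
\tilde\psi=\psi+O(\varphi),\qquad\partial\tilde\psi=\partial\psi-\varphi\,(t+O(\alpha)),\qquad\partial\psi=O(\alpha).
$$
The integral in (17) therefore changes by
$$
-\varphi\int_0^T(1-\tilde\psi/N)^{N-1}dt+O(\alpha\varphi)\le-\frac\varphi{12}+O(\alpha\varphi),
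$$
because the integrand is at least $(1-6t)_+$.

For the second term in (17), the removed samples have $\zeta>0$. Hence $\partial\tilde p_0\le\partial p_0$, where $|\partial p_0|\lesssim\alpha T^3/N$. Using $\tilde p_{\rm out}\le1-\tilde\psi(T)/N$ and (18), we get $|\tilde\Gamma-\Gamma|\lesssim\varphi(N+T^3)e^{-T/4}$. Since $\tilde\Gamma\ge0$, it follows that $\tilde\Gamma\partial\tilde p_0\le\Gamma\partial p_0+O(\alpha\varphi)$. For small $\alpha$,
$$
n^\top d[\beta,C']\le n^\top d[\beta,\mathbb R^m]. \tag{23}
$$

**Step 5: Slowly varying waves.** Put $A_i=\min\{\sqrt{G_i},G_i/\lambda\}$. This function is $(\Lambda/\lambda)$-Lipschitz, and $|A_i^2-G_i|\le\lambda^2$. For $\mu=Rx\in C$, let $\beta^\mu$ be the function (21) built from the following waves:

- Wave $0$ has amplitude parameter $1$, vector $-x$, and phase $\lambda^{2J}R\|x\|^2/2$.
- Wave $j\ge1$ has amplitude parameter $A_i(x)$, vector $v_i$, and phase $0$, where $i$ is the index of class $j$ with $G_i(x)\ne0$. It is zero if there is no such index.

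By (22), $d[\beta^\mu,\mathbb R^m]$ is within $\varepsilon_0s/2$ of $sV(x)$.

Define $\beta(u)=\beta^u(u)$ on $C$. Formula (21) is a polynomial of degree two in the wave values and their conjugates, with coefficients smooth in the wave vectors. Compare $\beta^u(u)$ and $\beta^\mu(u)$ term by term, listing the waves by their indices $i$. At most $2J+1$ waves occur. Their amplitudes differ by $O(\Lambda\|\xi\|/R)$. For wave $0$, the vectors differ by $\|\xi\|/R$ and the total phases by at most $\|\xi\|^2/(2R)$. Thus
$$
\|\beta(u)-\beta^\mu(u)\|\lesssim\Lambda(\|\xi\|+\|\xi\|^2)/R. \tag{24}
$$
Since each $\beta^\mu$ is $O(1)$-Lipschitz, so is $\beta$ on the convex set $C$.

If $\|x\|\le\frac32$, take $C'=\mathbb R^m$. Then $\pi_\mu(C'\setminus C)\le4m/R^2$. If $\|x\|\ge\frac32$, take the half-space of Step 4 with $n=x/\|x\|$. A point of $C'\setminus C$ then satisfies either $\zeta<-R$ or $0\le\varrho-\zeta\le\|\xi-\zeta n\|^2/(2R)$. As $\zeta$ is independent of $\xi-\zeta n$, this has probability $O(m/R)$.

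In both cases, the labels for $(\beta,C)$ and $(\beta^\mu,C')$ can be coupled to differ with probability $O(\Lambda m/R)$ per sample. The component of either step along $v$ has absolute value at most $\max_j|v^\top\xi_j|$, whose second moment is at most $N$. A union bound and Cauchy–Schwarz give
$$
\|d[\beta,C](\mu)-d[\beta^\mu,C'](\mu)\|\lesssim N\sqrt{\Lambda m/R}. \tag{25}
$$

**Step 6: A deterministic cost.** Let $\operatorname{tri}(t)=2\operatorname{dist}(t,\mathbb Z)$ and $p_l=\sum_{j\ge l}\beta_j/(N\delta)$ for $l=1,2,3$. On $C$, define
$$
\chi_l(u)=\operatorname{clip}\big(R\,[p_l(u)-\operatorname{tri}(Ru_1)]\big),\qquad 
w=\frac1R+\Big(1-\frac1R\Big)\chi_1+\chi_2+\chi_3,\qquad f_0=-\log w .
$$
This cost is Lipschitz, is at least $-\log3$, and has the locality property.

Let $u\sim\pi_\mu$, and let $\upsilon$ be independent and uniform on $[0,1)$. Form $u'$ by replacing $u_1$ with $(\lfloor Ru_1\rfloor+\upsilon)/R$. Then $\|u'-u\|\le1/R$. The law of $u'$ is within $O(1/R)$ of $\pi_\mu$ in total variation, because the one-dimensional Gaussian density has bounded variation.

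Label $u\in C$ by the number of indices $l$ with $\operatorname{tri}(\upsilon)<p_l(u)$. This label has the law prescribed in Step 1. Outside an event of probability $O(1/R)$, two facts hold:

- The points $u$ and $u'$ are both in $C$ or both outside it. Indeed, each line meets $C$ in an interval.
- If they are in $C$, then $w(u')$ equals the label, with $1/R$ in place of $0$. Indeed, each $p_l$ is $O(1)$-Lipschitz.

When a positive label is present, replacing $0$ by $1/R$ changes the normalized weights by at most $2N/R$ in $\ell_1$ norm. Otherwise, the normalized weights are exactly those of Step 1. The argument for (25) now gives, for all $\mu$,
$$
\|d_N-d[\beta,C]\|\lesssim\frac N{\sqrt R},\qquad 
N\delta Z(\mu)=(1+O(\alpha))\,\pi_\mu(C)+O(N/R),
$$
where the constant in $O(\alpha)$ is absolute.

For $R\ge\Lambda mN^8/c$, the drift errors of Steps 5 and 6 total $O(\sqrt c\,N^{-3})$. Since $\delta\ge2/N$, this is at most $\varepsilon_0s/2$ for small $c$. Together with (22) and (23), these estimates prove the first three claims. ∎

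### C. Proof of Theorem 4

**A map whose approximate fixed points lie at the end of a path.** Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$. Let $e(\nu)$ be the piecewise linear path with $e(i)=e_i$, extended by constants outside $[0,L]$. Let $\mathcal K$ be the set of nonnegative vectors supported on at most two consecutive indices. Each $y\in\mathcal K$ has the form $t\,e(\nu)$, with $t=\|y\|_1$ and $\nu\in[0,L]$.

Put $b=t-y_0$ and define $G:\mathcal K\to\mathcal K$ by
$$
G(y)=\begin{cases}(1-4b)_+\,e_0,&t\le\frac14,\\[2pt]
\max\{(1-4b)_+,\operatorname{clip}(4t-1)\}\;e\big(\nu-1+2\operatorname{clip}(4t-2)\big),&t\ge\frac14.\end{cases}
$$
The formulas agree at $t=\frac14$, because there either $\nu\le1$ or $b=\frac14$. We have $\|G\|_1\le1$. On each coordinate quadrant of $\mathcal K$, the map $G$ is Lipschitz with an absolute constant.

We claim that $D:=\|G(y)-y\|_1\ge\frac18$ whenever $y_L=0$. Write $\nu=i+\phi$ with $i$ an integer and $0\le\phi<1$, and let $a=\|G(y)\|_1$. Then $|a-t|\le D$.

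- If $t\ge\frac34$, then $G=e(\nu+1)$. Coordinates $i$ and $i+2$ give $D\ge t(1-\phi)+\phi\ge\frac34$.
- If $\frac12\le t\le\frac34$, then $a=1$, so $D\ge\frac14$.
- If $\frac14\le t\le\frac12$ and $\nu\ge1$, then $G=a\,e(\nu-1)$. Coordinates $i-1$ and $i+1$ give $D\ge a(1-\phi)+t\phi\ge t-D$.
- In the remaining cases, $t\le\frac12$ and $G=ae_0$ with $a\ge1-4b$. Hence $D\ge b+(\frac12-4b)_+\ge\frac18$.

At most four coordinates are involved, so
$$
y_L=0\quad\Longrightarrow\quad\|G(y)-y\|_\infty\ge\tfrac1{32}. \tag{26}
$$

**Embedding in $\mathbb R^m$.** Let $\vartheta=1/200$ and define
$$
\mathcal R(z)_i=\Big(z_i-\max\big\{\vartheta,\max_{|j-i|\ge2}z_j\big\}\Big)_+ .
$$
This map takes $\mathbb R^{L+1}$ into $\mathcal K$. It is piecewise linear and $2$-Lipschitz in $\ell_\infty$. It moves each point of $\mathcal K$ by at most $\vartheta$ in that norm. Its value is unchanged if coordinates that are at most $\vartheta$ are set to zero.

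For unit vectors $v_0,\dots,v_L\in\mathbb R^m$, define
$$
z(x)=(v_i^\top x)_i,\qquad y(x)=\mathcal R(z(x)),\qquad V(x)=-x+\sum_iG_i(y(x))\,v_i .
$$
Splitting the indices by parity shows that $V$ has width $2$. Along any segment, $y(x)$ consists of finitely many linear pieces, each contained in a quadrant of $\mathcal K$. Hence $\Lambda$ can be taken to be an absolute constant.

Suppose that
$$
|v_i^\top v_j|\le\vartheta\qquad\text{for all }i\ne j. \tag{27}
$$
If $\|V(x)\|\le\vartheta$, then $\|z(x)-G(y(x))\|_\infty\le2\vartheta$. Applying $\mathcal R$ gives $\|y(x)-G(y(x))\|_\infty\le5\vartheta<\frac1{32}$. By (26), $y_L(x)>0$, and so $v_L^\top x>\vartheta$.

**Location of the rest points.** Apply Theorem 3 with $J=2$, $\varepsilon_0=\vartheta/2$, $\delta$ as in (12), the smallest admissible $R$, and $\mu_0=0$. By (11), the problem belongs to the stated class. For small $c$, the hypothesis of Theorem 4 gives $\varepsilon\le s\vartheta/2$.

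Let $Rx$ be an $\varepsilon$-rest point. Then $N\delta Z(Rx)\ge0.98e^{-1/2}>0.51$, so $\pi_{Rx}(C)>\frac12$. Since $C$ is convex, this forces $Rx\in C$.

If $\|x\|\ge\frac32$, then $n^\top V(x)\le-\frac12$, and the boundary estimate contradicts $\|d_N(Rx)\|\le\varepsilon$. Thus the interior estimate applies and gives $\|V(x)\|\le\vartheta$. Under (27), every $\varepsilon$-rest point $Rx$ therefore satisfies
$$
\|x\|\le2\quad\text{and}\quad v_L^\top x>\vartheta. \tag{28}
$$

**The query bound.** Draw $v_0,\dots,v_L$ independently and uniformly from the unit sphere, and fix the algorithm's random bits. Suppose that it queries $Rx_0,\dots,Rx_{L-2}$ and outputs $Rx_{L-1}$.

Consider a simulated run in which query $k$ is answered after setting $z_j(x_k)=0$ for all $j>k$. Then $y$ is supported on indices at most $k$, and $G(y)$ on indices at most $k+1$. By locality, the answer depends only on $v_0,\dots,v_{k+1}$. Queries outside $C$ return zero in both runs. By induction, the simulated point $x_k$ depends only on $v_0,\dots,v_k$.

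For a uniform unit vector $v$, a fixed unit vector $x$ and $t\ge0$, we have $\Pr(v^\top x>t)\le e^{-mt^2/2}$ [22]. A union bound shows that, with probability at least $1-3L^2e^{-m\vartheta^2/8}$, condition (27) holds and $v_j^\top x_k\le\vartheta$ whenever $j>k$ and $\|x_k\|\le2$.

On this event, the simulated and true runs coincide, and the output violates (28). Take $L=\lfloor e^{m\vartheta^2/24}\rfloor$. The success probability is then at most $3e^{-m\vartheta^2/24}$. Averaging over the random bits, some fixed choice of $v_0,\dots,v_L$ satisfies the same bound. The theorem follows for a sufficiently small $c$ and $m\ge1/c$. ∎
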